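# Simpler Low-rank Approximation using Oversampled Deflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Gonen and Shalev-Shwartz: a $(1+\epsilon)$-optimal rank-$k$ approximation of $X\in\mathbb R^{d\times n}$, in both the spectral and the Frobenius norm, can be computed in time
$$
\tilde O\Big(\big(\mathrm{nnz}(X)+\mathrm{nnz}(X)^{3/4}(ds)^{1/4}G^{-1/2}\big)\,\mathrm{poly}(p)\Big).
$$
Here $G$ is the relative gap between the $k$-th and $(p+1)$-th singular values, and $s$ is the stable rank of $X$ with its top $k-1$ components removed. The algorithm extracts one direction at a time. By Cauchy interlacing, the gap survives any $k-1$ deflations, however inaccurate, so the proof needs no perturbation theory for subspaces. The proof accounts for inexact linear solves, and the algorithm needs no information about the spectrum.

## 1 Introduction

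In *low-rank approximation* we are given $X\in\mathbb R^{d\times n}$ and seek a rank-$k$ orthogonal projection $\Pi$ for which $X-\Pi X$ is small. The benchmark is the rank-$k$ truncated SVD $X_k$, with $X_0=0$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $X$, and let $\mathrm{sr}(X)=\|X\|_F^2/\sigma_1^2$ be its stable rank. For an oversampling parameter $p\ge k$, put
$$
N=\mathrm{nnz}(X),\qquad G=\frac{\sigma_k-\sigma_{p+1}}{\sigma_k},\qquad s=\mathrm{sr}(X-X_{k-1}).
$$

Gonen and Shalev-Shwartz [6] combined oversampling, shift-and-invert preconditioning and acceleration into a linearly convergent method whose only gap dependence is on $G$. They avoid extracting one vector at a time, since this appears to require gaps between all the leading singular values. Their algorithm instead searches for two kinds of gaps, cuts the spectrum into blocks, and treats each block in one of three ways.

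Our goal is to show that extracting one vector at a time works and has a very short analysis. We use three observations.

1. **Every deflation inherits the gap.** Project any $j<k$ directions out of $X$. The largest singular value is still at least $\sigma_k$, and the $(p+1)$-th is still at most $\sigma_{p+1}$. So a block of $p+1$ vectors can always find one nearly optimal direction quickly.
2. **One computation does three jobs.** Inverse iteration on a random block produces a matrix $Y$. Its largest singular value gives the next shift, its condition number says when to stop, and its range yields the direction.
3. **Solver errors only move the starting block.** An inexact run of inverse iteration is an exact run from a nearby starting block.

### 1.1 Our Results

**Theorem 1.** *Let $X\in\mathbb R^{d\times n}$, let $1\le k\le p<d$ satisfy $\sigma_k>\sigma_{p+1}$, and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 2 returns a rank-$k$ orthogonal projection $\Pi$ such that, in both the spectral and the Frobenius norm,*
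$$
\|X-\Pi X\|_\xi^2\le\|X-X_k\|_\xi^2+\epsilon\,\sigma_{p+1}^2,
$$
*and it does so in time*
$$
\tilde O\Big(\big(N+N^{3/4}(ds)^{1/4}G^{-1/2}\big)\,\mathrm{poly}(p)\Big).
$$
*In particular, $\|X-\Pi X\|_\xi\le(1+\epsilon)\|X-X_k\|_\xi$, and the time is $\tilde O\big((N+ds\,G^{-2})\,\mathrm{poly}(p)\big)$.*

The last sentence follows from $\sigma_{p+1}\le\|X-X_k\|_\xi$ and $a^{3/4}b^{1/4}\le a+b$. The notation $\tilde O$ hides only powers of $\log(nd/(\epsilon\delta G))$.

This gives both bounds of [6, Theorem 1]. Those are expressed through $\widetilde{\mathrm{sr}}(X)=\max_{1\le i<k}\mathrm{sr}(X-X_i)$, read as $\mathrm{sr}(X)$ when $k=1$, and $s\le\widetilde{\mathrm{sr}}(X)$. Two details of the printed statement in [6] need comment.

- It has $G^2$ and $\sqrt G$. The intended exponents are negative, as in the abstract and the proof there.
- Its accelerated bound omits the additive $N$. This term is dominated when $N\le d\,\widetilde{\mathrm{sr}}(X)G^{-2}$, the regime for which the accelerated method of [11] is stated. It cannot be dropped in general, since one large entry of $X$ can decide the answer.

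The proof in [6] assumes that deflations and linear solves are exact. It also uses an estimate of the gap and a bound on $\|X\|_F/\|X-X_k\|_F$, whose logarithm enters the runtime. Theorem 1 needs none of these.

### 1.2 Related work

The closest work is LazySVD, by Allen-Zhu and Li [1], who showed that extracting one vector at a time does not require intermediate gaps. They note in [1, Section 4.3] that interlacing would preserve a gap at index $k+1-j$ after $j$ steps if the extracted vectors lay exactly in the top eigenspace. To make this robust, they prove a gap-free Wedin theorem and track the drift of the trailing eigenspaces through the deflations. To deduce the theorem of [6] from their results, one would also locate a consecutive gap between indices $k$ and $p+1$ and convert subspace bounds into norm bounds. We keep the index $p+1$ fixed. Interlacing then needs no hypothesis on the extracted vectors, and all these steps disappear.

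Jambulapati et al. [10, Theorem 1] used interlacing to show that deflation preserves multiplicative guarantees on captured variance. Our trace computation in Section 3.2 is an additive form of their argument. Their reduction leaves open the cost of each vector. With the routines of [4], that cost depends polynomially either on $1/\epsilon$ or on the inverse gap between the top two eigenvalues of each deflated matrix. Our first observation removes this dependence. The passage from additive Frobenius error to spectral error is due to Gu [7]; see also [13].

Shift-and-invert with stochastic solvers and a geometrically improving shift comes from Garber and Hazan [3] and Jin et al. [11], merged in [4]. Our stopping rule adapts the comparison of two eigenvalue estimates in [4, Section 6]. Oversampling inside shift-and-invert was proposed in [6]. The Gaussian estimate in Lemma 2 and the test vector in Lemma 3 are standard in the analysis of subspace iteration (see [7, 8]), and Lemma 1 is a backward error analysis in Wilkinson's sense. Our contribution is the first observation and the way it lets these ingredients form a short, complete proof.

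**Organization.** Section 2 collects the tools, and Section 3 proves Theorem 1. We use the same linear solver that [6] takes as a black box. Appendix A proves its guarantee, so the paper relies only on textbook facts.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms. Eigenvalues $\lambda_i(\cdot)$ and singular values $\sigma_i(\cdot)$ are listed in decreasing order and padded with zeros. Let $A=XX^\top$ and $\lambda_i=\lambda_i(A)=\sigma_i^2$.

We discard zero columns, and we discard zero rows as long as more than $p+1$ rows remain. Thus we may assume $n\le N$ and $d\le N+p$.

### 2.2 Deflation and interlacing

A *deflation of order* $j\le k$ is a matrix $B=QAQ$, where $Q=I-VV^\top$ and $V\in\mathbb R^{d\times j}$ is any matrix with orthonormal columns. We store only $X$ and $V$. Multiplying a vector by $B$ and computing $\operatorname{tr}B=\|X\|_F^2-\|V^\top X\|_F^2$ each take time $N\,\mathrm{poly}(p)$.

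Since $B$ is the compression of $A\succeq0$ to a subspace of codimension $j$, Cauchy's interlacing theorem [9, Section 4.3] says that
$$
\lambda_{i+j}\le\lambda_i(B)\le\lambda_i\qquad\text{for all } i\ge1. \tag{1}
$$

### 2.3 An SVRG based solver for linear systems

The following is the solver of [11, Theorems 12 and 15], stated for a deflation that is stored implicitly.

**Theorem 2.** *Let $B$ be a deflation, and suppose we are given $\mu,h$ with $0<h\le\mu-\|B\|$. Put $D=\mu I-B$ and $\kappa=\mu(\mu+\operatorname{tr}B)/h^2$. For any $b\in\mathbb R^d$ and $\zeta,\delta\in(0,1)$, one can compute $x$ that satisfies $\|Dx-b\|\le\zeta\|b\|$ with probability at least $1-\delta$, in time*
$$
\big(N+N^{3/4}(d\kappa)^{1/4}\big)\,\mathrm{poly}\big(p,\log\tfrac{n\kappa}{\zeta\delta}\big).
$$

### 2.4 Precision and high probability bounds

As in [6], we count operations on exact real numbers and treat the eigendecomposition of a matrix of order at most $p+1$ as an exact operation of cost $\mathrm{poly}(p)$. All solver errors are handled by the next lemma.

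**Lemma 1.** *In the setting of Theorem 2, let $K\ge1$, let $L$ be a positive integer, and let $S\in\mathbb R^{d\times(p+1)}$ satisfy $\|S\|_F\le K$. Then $(p+1)L$ successful solver calls with $\zeta=(h/2\mu)^L/K$ produce a matrix $Y$ with $\|D^LY-S\|\le1$.*

**Proof.** Starting from $Y_0=S$, solve column by column to obtain $\|DY_\ell-Y_{\ell-1}\|_F\le\zeta\|Y_{\ell-1}\|_F$ for $\ell=1,\dots,L$. Since $hI\preceq D\preceq\mu I$, we have $\|Y_\ell\|_F\le(2/h)^\ell K$. Hence $Y=Y_L$ satisfies
$$
\|D^LY-S\|=\Big\|\sum_{\ell=1}^L D^{\ell-1}(DY_\ell-Y_{\ell-1})\Big\|\le\zeta K\sum_{\ell=1}^L(2\mu/h)^{\ell-1}\le1.\qquad\blacksquare
$$

We scale the random starting block so that a perturbation of norm $1$ is harmless.

**Lemma 2.** *Let $U\in\mathbb R^{d\times r}$ have orthonormal columns, and let $\Omega\in\mathbb R^{d\times r}$ have independent $\mathcal N(0,1)$ entries. For $\delta\in(0,1)$, put $S=(2d^2/\delta)\Omega$ and $K=3d^3/\delta^2$. With probability at least $1-2\delta$,*
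$$
\|S\|_F\le K-1\qquad\text{and}\qquad\sigma_r(U^\top S)\ge2.
$$

**Proof.** By Markov's inequality, $\|\Omega\|_F\le d/\delta$ except with probability $\delta$. The matrix $W=U^\top\Omega$ is standard Gaussian. The norm of row $i$ of $W^{-1}$ is the reciprocal of the distance from column $i$ of $W$ to the span of the other columns. This distance is distributed as $|\mathcal N(0,1)|$, so it is below $\delta/r$ with probability at most $\delta/r$. Hence $\|W^{-1}\|\le r^{3/2}/\delta\le d^2/\delta$ except with probability $\delta$. $\blacksquare$

## 3 Deflation-based Approach for Low-Rank Approximation

### 3.1 Finding one direction

The following routine lowers the shift $\mu$ toward $\|B\|$ until it sees a constant ratio between the first and the $(p+1)$-th eigenvalue of $(\mu I-B)^{-1}$.

> **Algorithm 1: One direction**
>
> **Input:** a deflation $B$, and $p,\epsilon,\delta$.
>
> Take $S$ and $K$ as in Lemma 2, with $r=p+1$. Set $L=\lceil\log_2(K/\epsilon)\rceil$, $h=\operatorname{tr}B$ and $\mu=2h$. Repeat:
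>
> 1. Use Lemma 1 to compute $Y$ with $\|(\mu I-B)^LY-S\|\le1$.
> 2. Set $t_i=\sigma_i(Y)^{-1/L}$ for $i=1$ and $i=p+1$.
> 3. If $t_{p+1}\ge4t_1$, **return** a unit vector $v\in\operatorname{range}(BY)$ that maximizes $v^\top Bv$.
> 4. Otherwise set $h\leftarrow t_1/2$ and then $\mu\leftarrow\mu-h$.
>
> The $m$-th solver call overall is run with failure probability $\delta/(2m^2)$.

Steps 2 and 3 reduce to eigenproblems of order at most $p+1$ and take time $N\,\mathrm{poly}(p)$.

**Lemma 3.** *Let $\beta_i=\lambda_i(B)$, assume $\beta_1>\beta_{p+1}$, and put $g=1-\beta_{p+1}/\beta_1$. With probability at least $1-3\delta$, Algorithm 1 stops after $O(\log(d/g))$ rounds, every round starts with*
$$
g\mu/16\le h\le\mu-\beta_1, \tag{2}
$$
*and the output satisfies $v^\top Bv\ge\beta_1-\epsilon\beta_{p+1}$.*

**Proof.** Let $U=[u_1,\dots,u_{p+1}]$ consist of orthonormal eigenvectors for $\beta_1,\dots,\beta_{p+1}$. With probability at least $1-3\delta$, the conclusion of Lemma 2 holds and no solver call with valid input fails. We work on this event.

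**One round.** Suppose that (2) holds, as it does initially, and let $D=\mu I-B$. By Lemma 1, $Y=D^{-L}\tilde S$ exactly, for some $\tilde S$ with $\|\tilde S-S\|\le1$. By Lemma 2,
$$
\|\tilde S\|\le K\le\epsilon2^L\qquad\text{and}\qquad\sigma_{p+1}(U^\top\tilde S)\ge1. \tag{3}
$$
Since $U^\top Y=\operatorname{diag}\big((\mu-\beta_i)^{-L}\big)_{i\le p+1}\,U^\top\tilde S$, we get for $i\le p+1$
$$
(\mu-\beta_i)^{-L}\le\sigma_i(U^\top Y)\le\sigma_i(Y)\le\sigma_i(D^{-L})\,\|\tilde S\|\le2^L(\mu-\beta_i)^{-L}.
$$
Taking $L$-th roots gives
$$
t_i\le\mu-\beta_i\le2t_i. \tag{4}
$$

**If the round does not stop,** let $h'=t_1/2$ and $\mu'=\mu-h'$ be the new values. By (4),
$$
h'\le\mu'-\beta_1\le\tfrac34(\mu-\beta_1)
\qquad\text{and}\qquad
h'>\frac{t_{p+1}}8\ge\frac{\mu-\beta_{p+1}}{16}\ge\frac{g\mu}{16}\ge\frac{g\mu'}{16}.
$$
So (2) persists. The distance $\mu-\beta_1$ starts below $2d\beta_1$, loses at least a quarter of its value in each round, and stays at least $g\beta_1/16$. This bounds the number of rounds.

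**If the round stops,** then $\mu-\beta_{p+1}\ge t_{p+1}\ge4t_1\ge2(\mu-\beta_1)$ by (4). By (3), the vector $c=(U^\top\tilde S)^{-1}e_1$ has norm at most $1$. Thus $\tilde Sc=u_1+w$ with $U^\top w=0$ and $\|w\|\le\epsilon2^L$. The vector $w$ involves only eigenvalues that are at most $\beta_{p+1}$, so
$$
BYc=BD^{-L}(u_1+w)=\frac{\beta_1}{(\mu-\beta_1)^L}\,(u_1+z),
$$
where $z\perp u_1$ and
$$
\|z\|\le\frac{\beta_{p+1}}{\beta_1}\,2^{-L}\|w\|\le\frac{\epsilon\beta_{p+1}}{\beta_1}\le 1.
$$
Since $u_1+z\in\operatorname{range}(BY)$ and $B\succeq0$,
$$
v^\top Bv\ge\frac{\beta_1}{1+\|z\|^2}\ge\beta_1-\beta_1\|z\|^2\ge\beta_1-\epsilon\beta_{p+1}.\qquad\blacksquare
$$

### 3.2 The Algorithm

> **Algorithm 2: Low-rank approximation by oversampled deflation**
>
> **Input:** $X,k,p,\epsilon,\delta$.
>
> Set $Q_0=I$. For $j=1,\dots,k$:
>
> 1. Run Algorithm 1 on $Q_{j-1}AQ_{j-1}$ with parameters $p$, $\epsilon/k$, $\delta/(3k)$ to obtain $v_j$.
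> 2. Set $Q_j=Q_{j-1}-v_jv_j^\top$.
>
> **Output:** $v_1,\dots,v_k$, representing $\Pi=I-Q_k$.

**Proof (of Theorem 1).** Let $B$ be *any* deflation of order less than $k$, with eigenvalues $\beta_i$. By (1), $\beta_1\ge\lambda_k$ and $\beta_i\le\lambda_i$ for all $i$. Hence
$$
1-\frac{\beta_{p+1}}{\beta_1}\ge1-\frac{\lambda_{p+1}}{\lambda_k}\ge G,
\qquad
\frac{\operatorname{tr}B}{\beta_1}\le k-1+\sum_{i\ge k}\frac{\lambda_i}{\lambda_k}=k-1+s. \tag{5}
$$

Write $B_j=Q_jAQ_j$. Each $v_j$ lies in $\operatorname{range}(B_{j-1})\subseteq\operatorname{range}(Q_{j-1})$. So the $v_j$ are orthonormal, and $B_j$ is a deflation of order $j$. By (5), Lemma 3 applies to every call, conditionally on the earlier ones. With probability at least $1-\delta$, its conclusion holds for all $k$ calls.

**Correctness:** By Lemma 3 and (1),
$$
\operatorname{tr}B_{j-1}-\operatorname{tr}B_j=v_j^\top B_{j-1}v_j\ge\lambda_j-\frac\epsilon k\,\lambda_{p+1}.
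$$
Summing over $j$ gives $\operatorname{tr}B_k\le\sum_{i>k}\lambda_i+\epsilon\lambda_{p+1}$, that is,
$$
\sum_{i\ge1}\big(\lambda_i(B_k)-\lambda_{k+i}\big)\le\epsilon\,\sigma_{p+1}^2.
$$
The whole sum equals $\|X-\Pi X\|_F^2-\|X-X_k\|_F^2$. Its first term equals $\|X-\Pi X\|^2-\|X-X_k\|^2$. Every term is nonnegative by (1), so both bounds follow.

**Runtime:** There are $O(k\log(d/G))$ rounds in total. Each makes $(p+1)L$ solver calls, where $L=O(\log(d/(\epsilon\delta)))$. By (2) and (5), every call has
$$
\kappa=\frac{\mu^2}{h^2}\Big(1+\frac{\operatorname{tr}B}{\mu}\Big)\le\frac{256\,(k+s)}{G^2},
\qquad
\log\frac1\zeta\le L\log\frac{32}G+\log K.
$$
Since $s\ge1$ and $k\le p$, Theorem 2 gives the stated time. $\blacksquare$

## A Proof of Theorem 2

This result is known. We include a proof to confirm that it holds when the deflation is stored implicitly. It combines variance reduction [11, 12], acceleration through regularized subproblems [2], and an inexact second-order Richardson iteration [5].

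Assume $T=\operatorname{tr}B>0$, since otherwise $D=\mu I$. Put
$$
\nu=\min\{\kappa,\lceil N/d\rceil\}\ge1,\qquad\gamma=h\sqrt{\kappa/\nu}\ge h,\qquad M=D+\gamma I.
$$
Then $\nu\gamma^2=\mu(\mu+T)$, and so $(\gamma+h)I\preceq M\preceq2\sqrt\nu\,\gamma I$.

**Solving systems in $M$.** Let $x_i$ be the columns of $X$ and let $z_i=Qx_i$. All the numbers $\|z_i\|^2=\|x_i\|^2-\|V^\top x_i\|^2$ can be computed in time $O(pN)$. Draw $i$ with probability $\|z_i\|^2/T$ and set $\hat B=Tz_iz_i^\top/\|z_i\|^2$. Drawing $\hat B$ and applying it to a vector costs $O(dp+\log n)$. Moreover,
$$
\mathbb E\hat B=B,\qquad\mathbb E(\hat B-B)^2\preceq\mathbb E\hat B^2=TB\preceq\nu\gamma^2I.
$$

To approximate $w=M^{-1}c$, let $a=1/(16\nu)$ and $w_0=0$, and iterate with independent samples:
$$
w_{t+1}=w_t-\frac a\gamma\big((\mu+\gamma)w_t-\hat B_tw_t-c\big).
$$
Then $w_{t+1}-w=(I-\frac a\gamma M)(w_t-w)+\frac a\gamma(\hat B_t-B)w_t$. The first matrix has norm at most $1-a$, and the second term has conditional mean zero. So $\phi_t=\mathbb E\|w_t-w\|^2$ satisfies
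$$
\phi_{t+1}\le(1-a)^2\phi_t+2a^2\nu\,(\phi_t+\|w\|^2)\le(1-a)\phi_t+\tfrac a8\|w\|^2.
$$
For $t=\lceil16\nu\rceil$ this gives $\phi_t\le(e^{-1}+\frac18)\|w\|^2\le\frac12\|w\|^2$.

Repeating the procedure on the exactly computed residual, and adding the correction, halves the expected squared error each time. We have $d\nu\le N+d$. By Markov's inequality, we therefore obtain $M^{-1}c$ with relative error $\tau$ and failure probability $\delta'$ in time $N\,\mathrm{poly}(p,\log(n/(\tau\delta')))$.

**Solving systems in $D$.** Let $x^\star=D^{-1}b$, $R=\gamma M^{-1}$ and $\rho=\gamma/(\gamma+h)$. Then $0\preceq R\preceq\rho I$, and for every $y$,
$$
M^{-1}(\gamma y+b)=x^\star+R(y-x^\star).
$$
Define $\omega\in(0,1)$ by $2\omega/(1+\omega^2)=\rho$, so that $(1-\omega)^2\ge1-\rho\ge h/(2\gamma)$. Let $\theta=\zeta h/(2\mu)$. Choose $m=O\big(\sqrt{\gamma/h}\,\log(2\kappa/\zeta)\big)$ with $(2m+1)\omega^m\le\theta$.

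Starting from $y_{-1}=y_0=0$, perform $m$ steps of
$$
y_{t+1}=(1+\omega^2)M^{-1}(\gamma y_t+b)-\omega^2y_{t-1},
$$
applying $M^{-1}$ with $\tau=\theta/(6m^3)$ and $\delta'=\delta/m$. With probability at least $1-\delta$, the errors $\Delta_t=y_t-x^\star$ obey
$$
\Delta_{t+1}=2\omega(R/\rho)\Delta_t-\omega^2\Delta_{t-1}+f_t,\qquad\|f_t\|\le2\tau(\|x^\star\|+\|\Delta_t\|).
$$

Let $P_t=\omega^t\,\mathcal U_t(R/\rho)$, where $\mathcal U_t$ is the Chebyshev polynomial of the second kind and $\mathcal U_{-1}=0$. The recurrence $\mathcal U_{t+1}(x)=2x\,\mathcal U_t(x)-\mathcal U_{t-1}(x)$ yields
$$
\Delta_t=P_t\Delta_0-\omega^2P_{t-1}\Delta_{-1}+\sum_{i=0}^{t-1}P_{t-1-i}f_i.
$$
Since $|\mathcal U_t|\le t+1$ on $[-1,1]$, we have $\|P_t\|\le(t+1)\omega^t$. By induction on $t\le m$,
$$
\|\Delta_t\|\le\big((2t+1)\omega^t+\theta\big)\|x^\star\|.
$$
Indeed, the bound for $i<t$ gives $\|f_i\|\le6m\tau\|x^\star\|$, so the sum has norm at most $6m^3\tau\|x^\star\|=\theta\|x^\star\|$.

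It follows that $\|Dy_m-b\|\le2\theta\mu\|b\|/h=\zeta\|b\|$. Finally, $\sqrt{\gamma/h}=(\kappa/\nu)^{1/4}\le1+(d\kappa/N)^{1/4}$, so the $m$ solves in $M$ take the stated time. $\blacksquare$
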